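# Graph Matching: When It Is Safe to Relax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convex relaxation of graph matching minimizes $\|AD-DB\|_F$ over doubly stochastic matrices and projects the optimum onto the permutations. The optimum itself is known to be wrong in the presence of noise, and existing guarantees for its projection need the correlation between the graphs to tend to one at a polynomial rate. We prove that, for a class of stochastic block models, the projection recovers all but a vanishing fraction of the vertices at every fixed correlation in $(0,1)$. We also prove that two Frank–Wolfe iterations on the indefinite relaxation, started from the convex optimum, recover the alignment exactly. Neither procedure uses seeds, community labels or regularization. The class contains vanishingly small perturbations of the Erdős–Rényi model and of almost every balanced block model.

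## 1 Introduction

The graph matching problem asks for the bijection between the vertices of two graphs that best preserves adjacency. It is computationally hard in general, and in practice it is usually replaced by a continuous problem.

Let $A$ and $B$ be $n\times n$ adjacency matrices, $\Pi$ the set of permutation matrices, and $\mathcal D$ the set of doubly stochastic matrices. The *convex relaxation* minimizes $\|AD-DB\|_F^2$ over $\mathcal D$. We write $D^*$ for a minimizer and $P_c$ for a permutation matrix nearest to it. The *indefinite relaxation* maximizes $\langle AD,DB\rangle$ over $\mathcal D$, and is solved approximately by the Frank–Wolfe algorithm FAQ [2]. One iteration of FAQ finds a $P\in\Pi$ maximizing $\langle ADB,P\rangle$ and moves to the best point of the segment from $D$ to $P$.

Lyzinski, Fishkind, Fiori, Vogelstein, Priebe and Sapiro [1] proved that, for Bernoulli graphs with fixed correlation $\rho<1$, the true permutation is almost always not a convex optimum. They left the projection step to simulation. They also proposed starting FAQ at $D^*$, and found that this combination performs best in experiments.

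Later guarantees for $P_c$ concern nearly isomorphic graphs [3], [5], [6]. The strongest is due to Massoulié, Varma, Vassaux and Waldspurger [7], who recover almost all vertices of correlated Gaussian matrices when $1-\rho=o(n^{-1}\log^{-8}n)$. They show that $D^*$ is close to the truth, which is false once $1-\rho\ge n^{-1+\delta}$ [6], and they identify recovery beyond this range as an important open problem. Fan, Mao, Wu and Xu [4] reach $1-\rho=1/\mathrm{polylog}(n)$, but only after replacing the nonnegativity constraints by a ridge penalty. For FAQ, convergence is known from a start that already contains much of the alignment [8].

Our main result, Theorem 1, analyzes both procedures of [1], unmodified, at every fixed correlation, in a subfamily of the model of [1]. To our knowledge it is the first recovery guarantee for either procedure at constant noise.

### 1.1 Correlated friendly block models

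Let $\Lambda\in[0,1]^{n\times n}$ be symmetric with zero diagonal. As in [1], $A$ and $B$ are *$\rho$-correlated Bernoulli$(\Lambda)$* if the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, and the two members of each pair are Bernoulli$(\Lambda_{ij})$ with correlation $\rho$.

Partition the vertices into blocks $V_1,\dots,V_k$ of size $m=n/k$, and let $\chi(i)$ be the block of vertex $i$. Given a symmetric $M\in[\alpha,1-\alpha]^{k\times k}$, put $\bar\Lambda_{ij}=M_{\chi(i)\chi(j)}$, and let $\Lambda$ be $\bar\Lambda$ with its diagonal set to zero. Write
$$\bar\Lambda=n\sum_{s=1}^r\theta_su_su_s^T,\qquad U=[u_1,\dots,u_r],\qquad x_i=\sqrt n\,U^Te_i,$$
with the $u_s$ orthonormal and the $\theta_s$ nonzero. For $\kappa\in(0,1]$, we call the model *$\kappa$-friendly* if:

* **(F1)** $|\theta_s|\ge\kappa$ and $|\langle u_s,\mathbf 1\rangle|\ge\kappa\sqrt n$ for all $s$, and $|\theta_s-\theta_t|\ge\kappa$ for $s\ne t$;
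* **(F2)** $\langle x_i,x_i-x_j\rangle\ge\kappa$ whenever $\chi(i)\ne\chi(j)$.

Condition (F1) is the friendliness of Aflalo, Bronstein and Kimmel [3], imposed only on the nonzero spectrum of the mean. Condition (F2) holds, for example, when the latent positions of the blocks are separated points of a sphere. Section 4 gives examples.

### 1.2 The main result

We consider a sequence of models with $n\to\infty$. Events hold *almost always* if, with probability one, all but finitely many of them occur. Let $J$ be the block barycenter, with entries $1/m$ on the diagonal blocks and $0$ elsewhere. Define the *assignment norm*
$$\|X\|_\Pi=\max_{P\in\Pi}\sum_{i,j}P_{ij}|X_{ij}|.$$

**Theorem 1.** *Fix $\alpha\in(0,1/2)$, $\varepsilon\in(0,1/4)$ and $\rho_0<1$. There are $c,C>0$ with the following property. Let $A,B$ be $\rho$-correlated graphs from a $\kappa$-friendly block model with*
$$n^\varepsilon\le k\le n^{1/4},\qquad \kappa\ge n^{-c},\qquad 0<\rho\le\rho_0 .$$
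*Let $P^*\in\Pi$ and $A'=P^*AP^{*T}$. Almost always, every $D^*\in\arg\min_{D\in\mathcal D}\|A'D-DB\|_F$ satisfies the following.*

*a) We have*
$$\Big\|P^{*T}D^*-J-\frac{\rho}{(1-\rho)m}I\Big\|_\Pi\le(\kappa^{-1}\log n)^C\sqrt k. \tag{1}$$
*Consequently $P_c$ disagrees with $P^*$ on at most a fraction $2(\kappa^{-1}\log n)^C/(\rho\sqrt k)$ of the vertices. This fraction tends to zero if $\rho$ is fixed.*

*b) If $\rho$ is fixed, then FAQ for $(A',B)$, started at $D^*$, reaches $P^*$ within two iterations and stays there.*

Both $J$ and $I/m$ have assignment norm $k$, so (1) determines the convex optimum to leading order. The optimum spreads each vertex over its block and multiplies the weight of the true match by $1/(1-\rho)$. The true matches carry total mass about $k/(1-\rho)$ out of $n$. Thus $D^*$ is far from $P^*$, and yet its projection is almost correct. Part *a* also allows $\rho$ to tend to zero at a polynomial rate.

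### 1.3 Community structure versus edge correlation

The blocks do not determine the alignment. If $\rho=0$ and $P^*$ is uniformly random, then by symmetry no estimator matches more than $k$ vertices in expectation. The recovery in Theorem 1 therefore comes from the edge correlation.

Purpose-built polynomial-time algorithms are known to work at constant correlation for Erdős–Rényi graphs [10], [11]. Yang, Shin and Chung [12] use edges between communities to match block models. Our contribution concerns the two standard relaxations, which are given no information about the model.

## 2 Proof of Theorem 1, part a

Without loss of generality $P^*=I$. The argument has three stages.

1. On block-diagonal matrices the Hessian of the objective is close to its mean, so the problem without inequality constraints is solved by a short Neumann series (Lemmas 4 and 5).
2. The true optimum moves some mass between blocks and has some active constraints within them. We show that both effects have $\ell_1$ size about $\sqrt n$ (Lemmas 6–10).
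3. No perturbation of that size, however it depends on the graphs, can be turned by the Hessian into a large weight on a permutation (Lemma 11).

Minimizing the expected objective is a heuristic used in [4], [6]. Fan and Ma [9] obtain entrywise estimates for a related least-squares problem without inequality constraints. We also use the leave-one-out method (see [18]) and a restricted isometry bound in the spirit of [19].

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. The $V_p\times V_q$ block of $X$ is $X_{pq}$. Note that $\|X\|_\Pi\le\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$, and that $|\langle X,D\rangle|\le\|X\|_\Pi$ for doubly substochastic $D$.

Constants $C,c_1$ depend only on $\alpha,\varepsilon,\rho_0$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-n^{-\omega(1)}$. We write $X\prec Y$ if $|X|\le(\kappa^{-1}\log n)^CY$ w.o.p., uniformly in all indices. Only boundedly many such estimates are chained, and $c$ is chosen last. We may therefore assume that every factor hidden by $\prec$ is at most $k^{1/10}$.

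Besides the Hoeffding, Efron–Stein and matrix Bernstein inequalities [16], [17], we use the following known facts.

**Lemma 2.** *Let $\xi$ be the vector of all $A_{ij}-\Lambda_{ij}$ and $B_{ij}-\Lambda_{ij}$, $i<j$, and let $t\ge1$.*

*(i) [13] If $f$ is convex and 1-Lipschitz, then $|f(\xi)-\mathbb Ef(\xi)|\le C\sqrt t$ with probability at least $1-2e^{-t}$.*

*(ii) [14] For a fixed matrix $\Phi$, $|\xi^T\Phi\xi-\mathbb E\xi^T\Phi\xi|\le C(\|\Phi\|_F\sqrt t+\|\Phi\|t)$ with probability at least $1-2e^{-t}$.*

*(iii) [15, Ch. 10] A polynomial $f$ of degree $d$ in $\xi$ satisfies $\|f\|_{L^q}\le(Cq)^{d/2}\mathbb E|f|$ for $q\ge2$. For bounded $d$, therefore, $f\prec\mathbb E|f|$.*

*(iv) [16] Given an event of probability at least $1/2$, with probability at least $1-e^{-t}$ it can be reached by changing at most $Cn\sqrt t$ of the pairs $(A_{ij},B_{ij})$.*

**Lemma 3.** *Let $W$ be a matrix of polynomials of bounded degree in $\xi$, bounded by $n^C$, whose law is invariant under relabeling vertices within blocks. Let $w\ge n^{-C}$. If $\|W_{pq}\|_F\prec w$, then $W_{ij}\prec w/m$ for $i\in V_p$, $j\in V_q$, $i\ne j$. If $\|W\|_\Pi\prec w$, then $W_{ii}\prec w/m$.*

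**Proof of Lemma 3:** By symmetry $\mathbb E|W_{ij}|\prec w/m$ in both cases. Apply Lemma 2(iii). ∎

We now set up notation. Put
$$a=\frac{A-\bar\Lambda}{\sqrt n},\quad b=\frac{B-\bar\Lambda}{\sqrt n},\quad LX=aX-Xb,\quad g(X)=\frac{\bar\Lambda X-X\bar\Lambda}{\sqrt n}.$$
The objective is $n\|LD+g(D)\|_F^2$. Standard norm bounds [17] give, w.o.p.,
$$\|a\|,\|b\|\le C,\qquad \|a_{pq}\|,\|b_{pq}\|\le Ck^{-1/2}. \tag{2}$$

Let $v_{pq}=M_{pq}(1-M_{pq})$, $v_p=k^{-1}\sum_qv_{pq}$ and $v=\operatorname{diag}(v_{\chi(i)})$. Let $\mathcal TX$ be the diagonal matrix with entries $\frac\rho n\sum_qv_{\chi(i)q}\operatorname{tr}X_{qq}$, and set
$$\mathcal MX=vX+Xv-2\mathcal TX,\qquad \mathcal N=\mathcal M-L^2,\qquad \mathcal N'X=aXb-\mathcal TX .$$
The operator $\mathcal M$ is the leading part of $\mathbb EL^2$.

Let $\mathcal S$ be the space of block-diagonal matrices with zero row and column sums. Its orthogonal projection is given by $(\mathsf SX)_{pp}=QX_{pp}Q$, where $Q=I_m-\mathbf 1\mathbf 1^T/m$. On $\mathcal S$ define $H=\mathsf SL^2\mathsf S$ and $\bar H=\mathsf S\mathcal M\mathsf S$.

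Cauchy–Schwarz gives $\bar H\succeq2(1-\rho)\min_pv_p$. The stochastic matrix $(v_{pq}/kv_p)$ and all its powers have entries at most $C/k$. Solving for the block traces by a geometric series therefore gives
$$(\bar H^{-1}X)_{pp}=\frac{X_{pp}}{2v_p}+\frac1n\sum_qw_{pq}\operatorname{tr}(X_{qq})\,Q,\qquad 0\le w_{pq}\le C. \tag{3}$$
In particular, $\bar H^{-1}\mathsf S$ is bounded in $\|\cdot\|_\infty$ and $\|\cdot\|_\Pi$. The matrix
$$X_0=J+\frac\tau m(I-J),\qquad \tau=\frac{\rho}{1-\rho+\rho/m},$$
satisfies $\mathsf S\mathcal MX_0=0$. It differs from $J+\frac{\rho}{(1-\rho)m}I$ by $o(1)$ in the assignment norm, so our goal is $\|D^*-X_0\|_\Pi\prec\sqrt k$.

A *word* is a linear combination, with boundedly many terms and bounded coefficients, of compositions of boundedly many of the self-adjoint maps
$$X\mapsto aX,\quad X\mapsto Xb,\quad \mathsf S,\quad \mathcal T,\quad \mathcal M,\quad \bar H^{-1}\mathsf S.$$
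When $\|a\|,\|b\|\le C$, words are bounded in the operator, Frobenius and nuclear norms.

**Lemma 4.** *(i) As a map on $\mathcal S$ with the Frobenius norm, $\|\mathsf S\mathcal N\mathsf S\|\prec k^{-1/2}$.*

*(ii) For each fixed $X$ with $\|X\|\le1$, $\|\mathsf S\mathcal NX\|\prec k^{-1/2}$.*

*(iii) Simultaneously for all diagonal sign matrices $\Sigma$, $\sum_p\|(\mathcal N\Sigma)_{pp}\|\prec\sqrt k$.*

*(iv) $\|\mathcal NX_0\|_\infty\prec\sqrt k/n$.*

*Parts (ii)–(iv) also hold for $\mathcal N'$.*

**Proof of Lemma 4:** We treat $\mathcal N'X$, $(a^2-v)X$ and $X(b^2-v)$ separately. Delete the deterministic diagonals of $a,b$ and then center each term. This changes the term by $O(\|X\|/\sqrt n)$ in operator norm. For $X=X_0$, whose rows and columns have norm $O(m^{-1/2})$, it changes each entry by $O(\sqrt k/n)$. These changes are harmless.

The inner product of any of the three terms with a fixed $Y$ is now a centered quadratic form in $\xi$, with
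$$\|\Phi\|_F\le C\Big(\frac{\|X\|_F\|Y\|_F}{n}+\frac{\|XY^T\|_F+\|X^TY\|_F}{\sqrt n}\Big),\qquad\|\Phi\|\le\frac{C\|X\|\|Y\|}n .$$
Apply Lemma 2(ii). For (ii), take $t=Cm$ and let $Y$ range over a net of unit rank-one matrices in one block. For (iii), take $t=Cn$ and let $Y$ have one such matrix in every diagonal block. For (iv), take $t=\log^2n$ and $Y=e_ie_j^T$.

For (i), the argument for (ii) with $X=I$ bounds the diagonal blocks of $a^2-v$ and $b^2-v$. The compression of $X\mapsto aXb$ to block-diagonal matrices is a sum of independent self-adjoint maps indexed by $\{p,q\}$. Each involves only blocks $p$ and $q$, and has norm at most $C/k$ w.o.p. After truncation at this level their total variance is at most $C/k$, and the matrix Bernstein inequality applies. ∎

Let $T=\lceil60/\varepsilon\rceil$. By Lemma 4(i), $H\succeq c_1$, and the word
$$K=\sum_{t=0}^T(\bar H^{-1}\mathsf S\mathcal N)^t\bar H^{-1}\mathsf S$$
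is within $n^{-19}$ of $H^{-1}\mathsf S$. Put $Z=K\mathcal NX_0$.

**Lemma 5.** *Each of $Z$, $\mathcal N(X_0+Z)$ and $\mathcal N'(X_0+Z)$ has off-diagonal entries $\prec\sqrt k/n$ and assignment norm $\prec\sqrt k$. Moreover, $\|Z\|_F\prec1$ and $Z_{ii}\prec\sqrt k/m$.*

**Proof of Lemma 5:** For block-diagonal $X$ we have $(aXb)_{pq}=\sum_sa_{ps}X_{ss}b_{sq}$. By (2) and (3), every block of $\mathcal NX$, $\mathcal N'X$ and $\bar H^{-1}\mathsf SX$ therefore has norm at most $C\max_s\|X_{ss}\|$. This holds for both the Frobenius and the nuclear norm.

The first term of the series for $Z$ has entries $\prec\sqrt k/n$ by Lemma 4(iv), hence Frobenius norm $\prec1$. The later terms have Frobenius norm $\prec k^{-1/2}$ by Lemma 4(i). So all blocks of $Z$, $\mathcal NZ$ and $\mathcal N'Z$ have Frobenius norm $\prec k^{-1/2}$. Lemmas 3 and 4(iv) give the off-diagonal bounds.

The blocks of $X_0+Z$ have nuclear norm at most $C$. For every diagonal sign matrix $\Sigma$,
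$$\langle\mathcal N(X_0+Z),\Sigma\rangle\le C\sum_p\|(\mathcal N\Sigma)_{pp}\|\prec\sqrt k,$$
and likewise for $\mathcal N'$. This bounds two of the assignment norms. The third follows because $Z=\bar H^{-1}\mathsf S\mathcal N(X_0+Z)$ up to an error $n^{-10}$. Lemma 3 then bounds $Z_{ii}$. ∎

We turn to the mass that leaves the blocks. For $D\in\mathcal D$, let $F$ be its part outside the diagonal blocks. Let $\ell,\ell'$ be the row and column sums of $F$, and put $\lambda=\|\ell\|+\|\ell'\|$. Then
$$D=X_0+\Delta+F+G,\qquad\Delta=\mathsf S(D-X_0), \tag{4}$$
where $G$ is block diagonal with $G_{ij}=-(\ell_i+\ell_j')/m+m^{-2}\sum_{l\in V_p}\ell_l$ for $i,j\in V_p$. Thus $\|G\|_F\le C\lambda/\sqrt m$ and $\|F\|_1\le\lambda\sqrt n$.

Let $F^\flat$ be obtained by replacing each nonzero block of $F$ by $(F_{pq}\mathbf 1)(F_{pq}^T\mathbf 1)^T/(\mathbf 1^TF_{pq}\mathbf 1)$. This preserves the row and column sums of every block, and so $g(F^\flat)=g(F)$. Also,
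$$\|F^\flat\|_F\le k\max(\|\ell\|_\infty,\|\ell'\|_\infty). \tag{5}$$

Since $\sum_s\theta_s^2\le1$, condition (F1) gives $r\le\kappa^{-2}$ and $\|u_s\|_\infty\le1/(\kappa\sqrt n)$. By Hoeffding's inequality, $au_s$ and $bu_s$ also have entries $\prec n^{-1/2}$.

**Lemma 6.** *For all $D\in\mathcal D$, with $g=g(D)$, we have $\ell_i\prec\|e_i^Tg\|+\|g\|_F/\sqrt n$, and similarly for columns. In particular $\lambda\prec\|g\|_F$.*

**Proof of Lemma 6:** Let $\Psi=U^TDU$. Then
$$gu_s=\sqrt n\Big(\sum_t\theta_t\Psi_{ts}u_t-\theta_sDu_s\Big).$$
The inner product with $u_t$ gives $\Psi_{ts}\prec\|g\|_F/\sqrt n$ for $t\ne s$. Since $\mathbf 1^TD=\mathbf 1^T$, the inner product with $\mathbf 1$ then gives $1-\Psi_{ss}\prec\|g\|_F/\sqrt n$. The $i$th coordinate now yields
$$\Big\|x_i-\sum_jD_{ij}x_j\Big\|\prec\|e_i^Tg\|+\|g\|_F/\sqrt n .$$
By (F2), the inner product of $x_i$ with the vector on the left is at least $\kappa\ell_i$, and $\|x_i\|\prec1$. ∎

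Because $\bar\Lambda$ is large, $g(D)$ matters even when $F$ is small. We therefore first optimize $\Delta$ and $g$ jointly, ignoring $L(F+G)$ and the constraints within blocks.

The set $\mathcal C=g(\mathcal D)$ is compact and convex, and contains $0$. It is invariant under permuting rows, or columns, within blocks. It lies in the space of matrices $UY+Y'U^T$, whose orthogonal projection $\mathsf U$ satisfies $\|\mathsf UX\|_F\le\|XU\|_F+\|X^TU\|_F$. For $\Delta\in\mathcal S$ we have $(L\Delta)u_s=-\Delta bu_s$, and for any vector $y$ we have $\|Fy\|\le\|\ell\|\|y\|_\infty$. Hence
$$\|\mathsf UL\Delta\|_F\prec k^{-1/2}\|\Delta\|_F,\qquad\|\mathsf ULF\|_F\prec\lambda/\sqrt n. \tag{6}$$

**Lemma 7.** *W.o.p. there is $\hat g\in\mathcal C$ such that $\hat X=X_0+Z-KL\hat g$ and $\hat R=L\hat X+\hat g$ satisfy:*

*(i) $\|\mathsf SL\hat R\|_F\le n^{-10}$, and $\langle\hat R,g-\hat g\rangle\ge-n^{-10}$ for all $g\in\mathcal C$;*

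*(ii) $\|\hat g\|_F\prec1$, and the rows and columns of $\hat g$ have norm $\prec m^{-1/2}$;*

*(iii) the entries of $KL\hat g$ and $L^2KL\hat g$ are $\prec\sqrt k/n$.*

**Proof of Lemma 7:** Let $\mathcal P$ be the nearest-point map onto $\mathcal C$. It is nonexpansive, and $\mathcal P=\mathcal P\mathsf U$. Define
$$g_0=0,\qquad X^t=X_0+Z-KLg_t,\qquad g_{t+1}=\mathcal P(-LX^t).$$
By (6) this iteration contracts by a factor $\prec1/k$. So $\hat g=g_{T+1}$ satisfies (i), by the definition of $K$ and the variational inequality for $\mathcal P$.

For a function $x$ of $(A,B)$, let $x^{(i)}$ be its value after all pairs at vertex $i$ are resampled. Call a vector indexed by one block *tame* if $\|x\|_\infty\prec1$ and $\|x-x^{(i)}\|\prec1$ for every vertex $i$. Call an $m\times m$ matrix *tame* if it equals $\sum_\nu c_\nu x_\nu y_\nu^T+W$, where there are polynomially many terms, the vectors are tame, the $c_\nu$ are deterministic with $\sum|c_\nu|\prec1$, and $\|W\|\prec1$. Tame matrices have entries $\prec1$. We need three closure rules.

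*If $x$ is tame, so are $Qx$, $\sqrt k\,a_{pq}x$ and $\sqrt k\,b_{pq}x$.* The first is clear. Row $j$ of $a_{pq}$ has norm at most $k^{-1/2}$ and is independent of $x^{(j)}$. Writing $x=x^{(j)}+(x-x^{(j)})$ and using Hoeffding's inequality gives $(a_{pq}x)_j\prec k^{-1/2}$. Next,
$$a_{pq}x-(a_{pq}x)^{(i)}=a_{pq}(x-x^{(i)})+(a_{pq}-a_{pq}^{(i)})x^{(i)}.$$
Coordinate $i$ of the left side is $\prec k^{-1/2}$ by the bound just proved. The first term on the right has norm $\prec k^{-1/2}$ by (2). Apart from coordinate $i$, the second has entries $\prec n^{-1/2}$. This proves the rule. Hoeffding's inequality shows in the same way that the blocks of $\sqrt n\,au_s$ and $\sqrt n\,bu_s$ are tame.

*If $X$ and $z$ are tame, so are $Xz/m$ and $X^Tz/m$.* Indeed, for tame $y,z$, the number $\langle y,z\rangle/m$ is $\prec1$ and changes by $\prec m^{-1/2}$ under resampling.

*If $X$ is block diagonal with tame blocks, then all blocks of $L^2X$, $\mathcal MX$ and $\bar H^{-1}\mathsf SX$ are tame.* Each block of $L^2X$ is a sum of $O(k)$ terms, each containing two blocks of $a$ or $b$, so the first rule applies. The traces of the blocks of $X$ are $\prec m$, so the trace terms have operator norm $\prec1$.

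In particular, $mX_0$ and $mZ$ have tame blocks. We claim by induction that $\sqrt m\,g_tu_s$ and $\sqrt m\,g_t^Tu_s$ have tame blocks. Suppose this holds for $t$. Since
$$\mathsf SLg_t=\sum_s\mathsf S\big((au_s)(g_t^Tu_s)^T-(g_tu_s)(bu_s)^T\big),$$
the matrices $\sqrt{mn}\,KLg_t$ and $\sqrt{mn}\,L^2KLg_t$ have tame blocks. This gives (iii) for $g_t$, and shows that $mX^t$ has tame blocks. Therefore
$$\sqrt n\,(LX^t)u_s=\sqrt n\,au_s-X^t\sqrt n\,bu_s$$
has tame blocks, and so does $\sqrt n\,(LX^t)^Tu_s$.

It follows that $Y=\mathsf ULX^t$ satisfies $\|Y\|_F\prec1$ and $\|Y-Y^{(i)}\|_F\prec m^{-1/2}$. Also, two rows of $Y$ in the same block differ by $\prec n^{-1/2}$ in norm. All three bounds pass to $g_{t+1}=\mathcal P(-Y)$, because $\mathcal P$ is nonexpansive, fixes $0$, and commutes with exchanging the two rows. Comparing each row with the average row of its block bounds its norm by $\prec m^{-1/2}$. Columns are treated alike. This proves the claim and (ii). ∎

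From now on put
$$\eta=k^{1/2}n^{-1/4},\qquad\text{so that}\quad\eta\le k^{-1/2},\quad m\eta^2=\sqrt n,\quad k^3/n\le\eta^2 .$$

**Lemma 8.** *Simultaneously for all nonnegative $F$ that vanish on the diagonal blocks and have at most $\eta^{-2}=\sqrt n/k$ nonzero entries in each row and column,*
$$\langle\mathcal NF,F\rangle\prec k^{-1}\|F\|_F^2,\qquad\|\mathsf S\mathcal NF\|_F\prec k^{-1/4}\|F\|_F .$$

**Proof of Lemma 8:** The entries of $a^2-v$ are $\prec n^{-1/2}$. So each column $f$ of $F$ satisfies $f^T(a^2-v)f\prec\|f\|^2/k$, and likewise for rows and $b^2-v$.

For the remaining term, fix permutations $\pi,\pi'$ and unit vectors $x,y$, with $x$ vanishing at the fixed points of $\pi$. Consider
$$\sum_{i,l}x_iy_l\,a_{il}\,b_{\pi'(l)\pi(i)}.$$
Each term is at most $|x_iy_l|/n$ in size and shares variables with at most six others. Only terms with $l\in\{i,\pi(i)\}$ have nonzero mean. Split the sum into seven sums of independent terms. Hoeffding's inequality and a net then bound it by $C\sqrt{(\log n)/n}$, simultaneously for all $\pi,\pi',x,y$.

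By König's edge-coloring theorem, $F$ is a sum of at most $\eta^{-2}$ disjointly supported matrices $F_t$, each supported on a permutation. Hence
$$\langle aFb,F\rangle\prec n^{-1/2}\Big(\sum_t\|F_t\|_F\Big)^2\le\|F\|_F^2/k.$$
This proves the first bound.

For the second, note that $\mathsf S\mathcal MF=0$. A column $f$ indexed by a vertex of $V_p$ vanishes on $V_p$. The restriction of $a^2f$ to $V_p$ has squared norm $f^TWf$, where $W=a^2I_pa^2$ and $I_p$ is the coordinate projection onto $V_p$. We have $W_{ll}\prec1/k$ for $l\notin V_p$, and Lemma 3 bounds the off-diagonal entries by $\prec m^{-1/2}$. So $f^TWf\prec k^{-1/2}\|f\|^2$. This handles $\mathsf S(a^2F)$, and $\mathsf S(Fb^2)$ is similar.

Finally, let $\Sigma$ be a 0–1 matrix with $N$ ones and $\|\Sigma\|\le\eta^{-2}$. Suppose its nonzero rows lie in a fixed set $\mathcal I$ of blocks, and its nonzero columns in the complementary set. Then $(a\Sigma b)_{pp}=a_{p\mathcal I}\Sigma b_{\mathcal I^cp}$, and the two random factors are independent. For fixed $X$, Lemma 2(i) gives
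$$\|a_{p\mathcal I}X\|_F\le C\big(\|X\|_F/\sqrt k+\|X\|\sqrt{t/n}\big)$$
with probability at least $1-2e^{-t}$. Apply this with $t=CN\log^2n$, first to $b_{\mathcal I^cp}$ and then, conditionally, to $a_{p\mathcal I}$. We get $\|(a\Sigma b)_{pp}\|_F\prec\sqrt N/k$. A union bound over the at most $n^{2N}$ choices gives $\|\mathsf S(a\Sigma b)\|_F\prec\sqrt{N/k}$ for all such $\Sigma$.

Split $F$ into $O(\log k)$ pieces with supports of this kind, according to the first binary digit at which the two block labels differ. Within a piece, order the entries as $f_1\ge f_2\ge\cdots$ and write the piece as $\sum_N(f_N-f_{N+1})\Sigma_N$. Since $\sum_N(f_N-f_{N+1})\sqrt N\le C\sqrt{\log n}\,\|F\|_F$, the result follows. ∎

From here on, $\Delta,F,G,\lambda$ refer to a minimizer $D^*$. Let $g^*=g(D^*)$ and $R^*=LD^*+g^*$.

**Lemma 9.** *We have $\lambda\prec1$, $\|g^*\|_F\prec1$, $\|F\|_F\prec\eta$ and $\|R^*-\hat R\|_F\prec\eta$. The diagonal blocks of $D^*$ contain $\prec m^2\eta^2$ zeros in total.*

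**Proof of Lemma 9:** By Lemmas 5 and 7, $\|\hat R\|_F\prec\sqrt k$, and $L^2\hat X$ has entries $\prec\sqrt k/n$ outside the diagonal blocks. Together with (6), this gives
$$\langle\hat R,L(F+G)\rangle=\langle L^2\hat X,F\rangle+\langle\hat g,LF\rangle+\langle\hat R,LG\rangle\prec\lambda\eta^2. \tag{7}$$
The same bound holds for the decomposition (4) of any element of $\mathcal D$.

We first build a competitor. Take an element of $\mathcal D$ whose image under $g$ is $\hat g$, and let $\tilde F,\tilde G$ be its parts in (4). By Lemmas 6 and 7, the row and column sums of $\tilde F$ have entries $\prec m^{-1/2}$ and Euclidean norm $\prec1$. Put
$$\hat D=\hat X+\gamma(I-J)+\tilde F^\flat+\tilde G,\qquad\gamma=2\max_i|(\hat X-X_0)_{ii}|\prec\sqrt k/m .$$
By Lemmas 5 and 7(iii), every entry of its diagonal blocks is at least $1/(2m)$. So $\hat D\in\mathcal D$ and $g(\hat D)=\hat g$. By (5), $\|\hat D-\hat X\|_F\prec\eta$. Optimality of $D^*$, together with (7) and Lemma 7(i), shows that $\|R^*\|_F^2$ exceeds $\|\hat R\|_F^2$ by at most $\prec\eta^2$.

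On the other hand,
$$R^*-\hat R=L(Y+F+G)+(g^*-\hat g),\qquad Y=X_0+\Delta-\hat X\in\mathcal S. \tag{8}$$
By (7) and Lemma 7(i), the negative part of $\langle\hat R,R^*-\hat R\rangle$ is $\prec(1+\lambda)\eta^2$. Expanding the square gives $\|R^*-\hat R\|_F\prec(1+\lambda)\eta$.

The projection $I-\mathsf U$ annihilates $g^*-\hat g$. Applying it to (8) and using (6),
$$\|L(Y+F)\|_F\prec(1+\lambda)\eta+k^{-1/2}\|Y\|_F .$$

Let $F_1$ consist of the entries of $F$ exceeding $\eta^2(\ell_i+\ell'_j)$. Then $F_1$ satisfies the hypothesis of Lemma 8, and $\|F-F_1\|_F\le\lambda\eta$. Hence
$$\|L(Y+F_1)\|_F^2=\langle Y,HY\rangle+\langle F_1,(\mathcal M-\mathcal N)F_1\rangle-2\langle Y,\mathcal NF_1\rangle\ge c_1\big(\|Y\|_F^2+\|F_1\|_F^2\big).$$
It follows that $\|Y\|_F$ and $\|F\|_F$ are $\prec(1+\lambda)\eta$, and by (8) so is $\|g^*-\hat g\|_F$.

Lemma 6 now gives $\lambda\prec1+\lambda\eta$, whence $\lambda\prec1$. Finally, $\|D^*-\hat D\|_F\prec\eta$, and each zero in a diagonal block contributes at least $1/(4m^2)$ to its square. ∎

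Write $X\equiv Y$ if $\|X-Y\|_*\prec\sqrt k$. Words preserve this relation. By Lemma 9, $g^*\equiv0$ and $G\equiv0$.

**Lemma 10.** *There is a block-diagonal $\Omega\ge0$, supported on zeros of $D^*$, such that $\mathsf SLR^*\equiv\Omega\equiv\mathsf S\Omega$, $\|\Omega\|_F\prec\eta$ and $\|\Omega\|_1\prec\sqrt n$.*

**Proof of Lemma 10:** The KKT conditions for variations in $\mathcal S$ give $W:=\mathsf SLR^*=\mathsf S\Omega_0$, with $\Omega_0\ge0$ supported on the zeros in the diagonal blocks. By Lemmas 7 and 9, $\|W\|_F\prec\eta$.

Call a row or column *heavy* if it contains more than $m/10$ such zeros. There are $\prec m\eta^2=\sqrt n$ of them. So the part of $W$ in heavy rows or columns has nuclear norm $\prec n^{1/4}\eta=\sqrt k$.

In each block the remaining rectangle has sides at least $0.9m$. On it, $W_{ij}=(\Omega_0)_{ij}-\mu_i-\nu_j$, where we normalize $\sum_j\nu_j=0$. The sum of $(\mu_i+\nu_j)^2$ over the rectangle is at least $0.9m(\|\mu\|^2+\|\nu\|^2)$. The zeros contribute at most $0.2m(\|\mu\|^2+\|\nu\|^2)$, and elsewhere $\mu_i+\nu_j=-W_{ij}$. So the whole sum is at most $2\|W_{pp}\|_F^2$.

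The terms $\mu_i+\nu_j$ thus form a matrix of rank at most $2k$ and Frobenius norm $\prec\eta$. Let $\Omega$ be the restriction of $\Omega_0$ to the rectangles. Then $W\equiv\Omega$, and applying $\mathsf S$ gives $W\equiv\mathsf S\Omega$. Also $\|\Omega\|_F\prec\eta$, and Cauchy–Schwarz gives $\|\Omega\|_1\prec m\eta^2$. ∎

A Frobenius error $\eta$ allows an assignment-norm error $\sqrt n\,\eta$, far more than the signal, which is of order $k$. The next lemma closes this gap.

**Lemma 11.** *Let $\mathcal W$ be $\mathcal N$, $\mathcal N'$, $\mathcal N\mathsf S\mathcal B$ or $\mathcal N'\mathsf S\mathcal B$, where $\mathcal B$ is a word. Simultaneously for all matrices $X$,*
$$\|\mathcal WX\|_\Pi\prec k^{-1/2}\|X\|_\Pi+n^{-1/2}\|X\|_1+n^{1/4}\|X\|_F .$$

**Proof of Lemma 11:** We have $\|\mathcal WX\|_\Pi=\max_\Sigma\langle X,\mathcal W^*\Sigma\rangle$, the maximum being over signed permutation matrices. Fix $\Sigma$ for now. Let $W=\mathcal W^*\Sigma$, and let $\Gamma$ be the union of the supports of $\Sigma$, $\Sigma^T$ and $I$. We claim that
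$$W=W_1+W_2+W_3,\qquad\|W_1\|_\infty\prec k^{-1/2},\quad\|W_2\|_\infty\prec n^{-1/2},\quad\|W_3\|_F\prec1, \tag{9}$$
with $W_1$ supported on $\Gamma$.

Consider the mean first. We have $\|\mathbb EW\|\prec k^{-1/2}$. For $\mathcal N$ and $\mathcal N'$ this follows from the first paragraph of the proof of Lemma 4, and otherwise from Lemma 4(ii).

The coefficient of $\Sigma_{i'j'}$ in $\mathbb EW_{ij}$ depends only on the blocks of the four indices and on which of them coincide. If $(i,j)\notin\Gamma$, then $i\ne j$, and each $(i',j')$ in the support of $\Sigma$ contains at most one of $i,j$. So outside $\Gamma$, $\mathbb EW$ agrees with a matrix of the form
$$(W_3)_{ij}=\mu(i,\chi(j))+\nu(\chi(i),j),$$
which has rank at most $2k$.

Each entry of $W_3$ on $\Gamma$ is a signed sum of three of its entries outside $\Gamma$, namely the other corners of a rectangle within the same block. Thus $W_1=\mathbb EW-W_3$ has entries at most $4\|\mathbb EW\|$ and operator norm at most $12\|\mathbb EW\|$. Consequently $\|W_3\|_F\le13\sqrt{2k}\,\|\mathbb EW\|\prec1$.

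Now let $W_2=W-\mathbb EW$. By Lemma 2(iii) it suffices to show $\operatorname{Var}W_{ij}\le C/n$, and we may take $\mathcal W^*$ to be a single composition $\mathcal A_d\cdots\mathcal A_1$. Put
$$E_t=\mathcal A_{t+1}\cdots\mathcal A_d(e_ie_j^T),\qquad Y_t=\mathcal A_{t-1}\cdots\mathcal A_1\Sigma.$$
On (2), $\|E_t\|_F\le C$ and $\|Y_t\|\le C$. Resampling one pair $\{x,y\}$ changes $Y_t$ by $O(n^{-1/2})$ in operator norm. Telescope the resulting change in $W_{ij}$. A factor $\mathcal A_t$ equal to left multiplication by $a$ contributes at most
$$Cn^{-1/2}\big(|(E_tY_t^T)_{xy}|+n^{-1/2}\|e_x^TE_t\|\big),$$
plus the same expression with $x,y$ exchanged. The squares sum to $O(1/n)$ over all pairs. Right multiplication by $b$ is similar, and the complement of (2) contributes negligibly. The Efron–Stein inequality proves (9).

It remains to treat all $\Sigma$ at once. For each $\Sigma$, the event that (2) and (9) hold has probability at least $1/2$. Apply Lemma 2(iv) with $t=2n\log n$, and take a union bound over the $2^nn!$ choices. W.o.p., for every $\Sigma$ there is a point $(\tilde a,\tilde b)$ of the corresponding event with
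$$\|a-\tilde a\|_F+\|b-\tilde b\|_F\le C(n\log n)^{1/4}.$$
The matrices $Y_t$ have bounded operator norm, so telescoping shows that $W$ differs from its value at $(\tilde a,\tilde b)$ by $\prec n^{1/4}$ in Frobenius norm. Hence (9) holds for all $\Sigma$ with $\|W_3\|_F\prec n^{1/4}$. Taking the inner product with $X$ proves the lemma. ∎

**Proof of Theorem 1, part a:** Insert (4) into Lemma 10 and use $\mathsf S\mathcal MX_0=\mathsf S\mathcal MF=0$. This gives two forms of the same equation:
$$H\Delta\equiv\mathsf S(\Omega+\mathcal NX_0+\mathcal NF),\qquad\bar H\Delta\equiv\mathsf S(\Omega+\mathcal ND^*). \tag{10}$$
Applying $K$ to the first yields
$$D^*\equiv X_0+Z+K\Omega+K\mathcal NF+F.$$
Both $\Omega$ and $F$ have $\ell_1$ norm $\prec\sqrt n$ and Frobenius norm $\prec\eta$. By Lemmas 5 and 11,
$$\phi:=\sqrt k+\|\mathcal ND^*\|_\Pi+\|\mathcal N'D^*\|_\Pi\prec\sqrt k+k^{-1/2}\big(\|\Omega\|_\Pi+\|F\|_\Pi\big). \tag{11}$$

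To bound $\Omega$, apply (3) to the second equation in (10). Replacing $\mathsf S\Omega$ by $\Omega$, and $Q$ by $I_m$ in its trace term, costs $\prec\sqrt k$ in assignment norm. So on the diagonal blocks
$$D^*=X_0+\Omega'+E,\qquad\Omega'\ge2\Omega\ \text{entrywise},\quad\|\Omega'\|_\Pi\le C\|\Omega\|_\Pi,\quad\|E\|_\Pi\prec\phi. \tag{12}$$
On the support of $\Omega$ we have $D^*=0$ and $X_0\ge0$, so $2\Omega\le|E|$ there. Hence $\|\Omega\|_\Pi\prec\phi$.

To bound $F$, let $P$ be any partial permutation matrix within its support. For small $t>0$, the matrix $D^*-t(P-P^\flat)$ is feasible and has the same image under $g$. So $\langle LR^*,P\rangle\le\langle LR^*,P^\flat\rangle$. Outside the diagonal blocks, $LR^*=vF+Fv$ up to an error of assignment norm $\prec\phi$. The matrix $P^\flat$ is doubly substochastic, with $\|P^\flat\|_F\le k$ by (5). Therefore $\langle F,P\rangle\prec\phi+k\eta$, which gives $\|F\|_\Pi\prec\phi$.

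Now (11) reads $\phi\prec\sqrt k+k^{-1/2}\phi$, so $\phi\prec\sqrt k$. With (12), we obtain
$$\|D^*-X_0\|_\Pi\prec\sqrt k,\qquad\|\mathcal N'D^*\|_\Pi\prec\sqrt k. \tag{13}$$
The Borel–Cantelli lemma gives (1).

Finally, $P_c$ maximizes $\langle D^*,P\rangle$, and $\langle J,I-P_c\rangle\ge0$. So (1) implies
$$0\ge\langle D^*,I-P_c\rangle\ge\frac\rho m(n-\operatorname{tr}P_c)-2(\kappa^{-1}\log n)^C\sqrt k,$$
which is the claimed bound on the number of errors. ∎

## 3 Proof of Theorem 1, part b

We show that the first iteration lands near $I$, and that any iteration started near $I$ ends at $I$. The second fact is a version of the one-step convergence in [8]. Let $f(D)=\langle ADB,D\rangle$. Constants may now depend on $\rho$.

**Lemma 12.** *There is $\delta>0$ such that, w.o.p., one FAQ iteration from any $D\in\mathcal D$ with $\operatorname{tr}D\ge(1-\delta)n$ ends at $I$.*

**Proof of Lemma 12:** The matrix $\mathbb E(AB)$ is $\Lambda^2$ plus a diagonal matrix with entries at least $\rho\alpha(1-\alpha)(n-1)$. Hoeffding's inequality gives $\|AB-\mathbb E(AB)\|_\infty=o(n)$. Also $\|A(D-I)B\|_\infty\le\|D-I\|_1\le2\delta n$.

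Since $\langle\Lambda^2,I-P\rangle\ge0$, for small $\delta$ we get $\langle ADB,I-P\rangle>0$ for every permutation $P\ne I$. So the linear step selects $I$. The same inequality holds at every point of the segment from $D$ to $I$. By the Birkhoff–von Neumann theorem, $f$ increases strictly along this segment. ∎

**Proof of Theorem 1, part b:** By (4),
$$\frac{AD^*B}n=\frac{\bar\Lambda^2}n+\Xi+aD^*b,\qquad\Xi=\frac{\bar\Lambda(F+G)\bar\Lambda}n+\frac{\bar\Lambda D^*b+aD^*\bar\Lambda}{\sqrt n}. \tag{14}$$
The first term of $\Xi$ has entries at most $\|F+G\|_1/n\prec n^{-1/2}$. The second has rank at most $2r$ and operator norm $O(\sqrt n)$. So $\|\Xi\|_\Pi\prec\sqrt n$. By (13),
$$\|aD^*b-\mathcal TX_0\|_\Pi\prec\sqrt k, \tag{15}$$
and $\mathcal TX_0$ is diagonal with entries between $c_1/m$ and $C/m$.

Let $P_1$ be the permutation selected in the first iteration, and suppose that it sends $s$ vertices out of their blocks. Condition (F2) gives $\|x_i-x_j\|^2\ge2\kappa$ across blocks. With (F1), it follows that
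$$\frac1n\langle\bar\Lambda^2,I-P_1\rangle=\frac1{2n}\|(I-P_1)\bar\Lambda\|_F^2\ge\kappa^3s .$$
Comparing $P_1$ with $I$ in (14) gives $s\prec\sqrt n$.

Let $P'$ agree with $P_1$ on these $s$ vertices, fix every vertex other than them and their images, and be completed within blocks. Then $JP'=JP_1$ and $P'J=P_1J$. So $\bar\Lambda^2/n+\Xi$ has the same inner product with $P'$ and $P_1$, and hence $\langle aD^*b,P_1\rangle\ge\langle aD^*b,P'\rangle$. By (15),
$$n-\operatorname{tr}P_1\prec s+m\sqrt k,$$
so $\operatorname{tr}P_1=n-o(n)$.

It remains to examine the line search. Replacing $P_1$ by $I$ changes $f$ on the segment by $O(n\|P_1-I\|_1)=o(n^2)$. By (14), both $f(D^*)$ and $\langle AD^*B,I\rangle$ are at most $\|\bar\Lambda\|_F^2+o(n^2)$. By Hoeffding's inequality, $f(I)=\|\bar\Lambda\|_F^2+\omega n^2+o(n^2)$ with $\omega\ge\rho\alpha(1-\alpha)$. Thus, uniformly in $t\in[0,1]$,
$$f((1-t)D^*+tP_1)\le\|\bar\Lambda\|_F^2+t^2\omega n^2+o(n^2),$$
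with equality at $t=1$. The optimal step is therefore $t=1-o(1)$, and the first iterate has trace $n-o(n)$. Lemma 12 and the Borel–Cantelli lemma finish the proof. ∎

## 4 Examples

Friendly models arise when the vertices of an ordinary block model carry weak hidden traits.

Fix a symmetric $M_0\in(\alpha,1-\alpha)^{k_0\times k_0}$. Assume that its eigenvalues are distinct and nonzero, that no eigenvector is orthogonal to $\mathbf 1$, and that $\mathbf 1^TM_0^{-1}\mathbf 1\ne0$. These conditions exclude a set of measure zero, and they always hold in the Erdős–Rényi case $k_0=1$.

Let $\mathcal Y\subset\mathbb R^d$ be a finite set of vectors of length $\sqrt d$ whose uniform distribution has mean zero and identity covariance. Suppose that distinct elements satisfy $\|z-z'\|^2\ge2\zeta$, where $\zeta\le1$. Index the blocks by pairs $(p,z)$ with $1\le p\le k_0$ and $z\in\mathcal Y$, and put
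$$M_{(p,z),(q,z')}=(M_0)_{pq}+\beta\sum_{t=1}^dt\,z_tz_t'+\gamma\sum_{t=1}^d(z_t+z_t'),\qquad\beta=\frac\delta{d^2},\quad\gamma=\frac{\beta}{10d}.$$
No edge probability changes by more than $2\delta$.

**Lemma 13.** *There are $\delta_0,c_0>0$, depending only on $M_0$ and $\alpha$, such that for $0<\delta\le\delta_0$ this model is $\kappa$-friendly with $\kappa=c_0\min(\zeta,\delta/d^3)$.*

**Proof of Lemma 13:** The normalized indicators of the $k_0$ classes and the normalized trait vectors are orthonormal. In this basis, with $w=\mathbf 1/\sqrt{k_0}$,
$$\frac{\bar\Lambda}n=\begin{pmatrix}M_0/k_0&\gamma w\mathbf 1^T\\ \gamma\mathbf 1w^T&\beta\operatorname{diag}(1,\dots,d)\end{pmatrix}.$$
The off-diagonal part has norm $\beta/(10\sqrt d)$. By Weyl's inequality, the eigenvalues are at least $\beta/2$ from each other and from zero.

A unit eigenvector $(y,y')$ has inner product $w^Ty$ with the normalized all-ones vector. Those coming from $M_0$ move by $O(\delta)$ under the perturbation, so for them $|w^Ty|$ is bounded below. Each of the others has a component of norm at most $1/(9\sqrt d)$ orthogonal to a trait coordinate, so $|\mathbf 1^Ty'|\ge1/2$. Its eigenvalue $\theta$ is $O(\delta)$, and
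$$w^Ty=-\gamma(\mathbf 1^Ty')\,w^T(M_0/k_0-\theta I)^{-1}w$$
has size at least a constant multiple of $\gamma$. This proves (F1).

For vertices $i,j$ of types $(p,z)$ and $(q,z')$ we have $\langle x_i,x_j\rangle=k_0\mathbb 1\{p=q\}+\langle z,z'\rangle$, which gives (F2). ∎

Taking $\mathcal Y=\{\pm1\}^d$ with $d=\lceil\varepsilon\log_2n\rceil$ and $\delta=n^{-c/2}$, we find that Theorem 1 applies to models whose edge probabilities are all within $2n^{-c/2}$ of those of $M_0$. Bounded rank is also possible. Let $\mathcal Y$ be a product of $d/2$ equal regular polygons of radius $\sqrt2$. Then $\zeta$ is of order $k^{-4/d}$, and a large fixed $d$ suffices.

## 5 Conclusions

For friendly block models with polynomially many blocks, the convex optimum is far from the true permutation but carries a uniform excess weight along it. We showed that this excess dominates every competing assignment to leading order. As a result, projection recovers almost all vertices at every fixed correlation, and the convex initialization proposed in [1] leads FAQ to the exact alignment.

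Two questions are not settled here. We have not shown that the projection alone is exact, which would need entrywise control of the effect of the mass leaving the blocks. Nor does the theorem cover the unperturbed Erdős–Rényi or Gaussian models, where the small parameter $k^{-1/2}$ is absent. Section 4 shows that if the projection fails for Erdős–Rényi graphs at constant noise, a polynomially small change in the edge probabilities repairs it.
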